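# Sequential Online Submodular Coordination: Exact Limits and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far Online Sequential Greedy (OSG) can be improved while remaining *sequential*. By this we mean that the robots have a fixed order, and each sees the objective only on its own and its predecessors' actions. OSG tracks 1/2 of the optimal utility.

For N robots with K actions each and coverage objectives, we find the best possible ratio for every N and K. It is (N+1)/(2N) when N ≤ K, and it decreases geometrically to K/(2K−1) as N grows beyond K. For general monotone submodular objectives, the best ratio lies between s/(2s−1) and s/(2s−1) + 1/(2 max{N,K}), where s = min{N,K}.

The impossibility results are unconditional. They allow unlimited computation and shared randomness, and the objective never changes. The matching algorithm keeps OSG's tracking-regret bound, messages, and number of function evaluations, although a robot may evaluate sets containing several of its own actions. For coverage objectives with N ≤ K, it differs from OSG in one subscript.

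## I. Introduction

Robot teams that track targets or monitor an area repeatedly face the problem

$$\max_{a_{i,t}\in\mathcal V_i,\ i=1,\dots,N} f_t(\{a_{1,t},\dots,a_{N,t}\}),\qquad t=1,\dots,T, \tag{1}$$

where $f_t$ is monotone submodular and is revealed only after the robots act. Xu, Zhou, and Tzoumas [1] address (1) with OSG. Their algorithm earns half of the optimal utility, up to a regret of $\tilde O(\sqrt{NT(\Delta+N)})$, where $\Delta$ counts the changes of the optimal actions.

In OSG, information travels in one direction: robot $i$ never uses anything about robots $i+1,\dots,N$. The factor 1/2 is motivated in [1] by computational hardness, but polynomial-time algorithms can reach $1-1/e$. We ask how much of this gap can be closed with one-way information.

**Related Work.** Three lines of work bear on the question.

*a) Sequential algorithms.* The ratio 1/2 comes from Sequential Greedy [2] and is inherited by OSG and its bandit variant [3]. With $K$ actions per robot, randomization gives $K/(2K-1)$. This was shown for welfare maximization in [4], for monotone $k$-submodular functions in [5], and with static regret in [6]. That guarantee tends to 1/2 as $K$ grows, even for two robots.

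*b) Algorithms with two-way information.* The ratio $1-1/e$ is attainable online, both centrally [7] and over a connected undirected network with tracking regret [8]. In these algorithms, each robot's update depends on the whole team.

*c) Impossibility results.* Kapralov, Post, and Vondrák [9] prove that 1/2 is optimal for polynomial-time online welfare maximization unless NP = RP. That problem is a special case of sequential coordination. Our bounds need no complexity assumption, but they do not apply to that special case.

The closest work is by Dütting et al. [10]. They seek solutions that stay good after an unknown set is added, and prove tight information-theoretic ratios of 2/3 for submodular functions and 3/4 for coverage functions. This is essentially our two-robot case with a static objective. Those two constants, and the comparison with independent copies of a solution, are theirs. We are not aware of tight results for longer sequences.

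**Contribution.** We prove the following.

- *Limits* (Theorem 2). We construct static objectives that bound the ratio of every sequential algorithm. In particular, none reaches $1-1/e$ when $N\ge4$ and $K\ge3$. The known ratio $K/(2K-1)$ is optimal as $N\to\infty$.
- *Algorithm* (Theorem 1). Anticipative OSG (A-OSG) meets the limit exactly on coverage objectives, for all $N$ and $K$. On general objectives it attains $N/(2N-1)$, which is optimal as $K\to\infty$.
- *Extensions* (Corollaries 2 and 3). We obtain corresponding bounds under a known curvature bound, and for robots that also see some of their successors.

Our nested coverage instance is in the spirit of the triangular instance for online matching [11]. Learning from an auxiliary reward follows the non-oblivious approach of [12].

## II. Sequential Online Submodular Coordination

We use the notation:

- $S+a=S\cup\{a\}$, and $f(B\mid S)=f(B\cup S)-f(S)$, with braces omitted for singletons;
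- $\mathbf 1(\cdot)$ is the indicator function, and $(x)_+=\max\{x,0\}$.

**Agents and Actions.** Agents $1,\dots,N$ have disjoint action sets $\mathcal V_i$, each of size $K\ge2$. Let $\mathcal V_{\le i}=\mathcal V_1\cup\dots\cup\mathcal V_i$ and $\mathcal V=\mathcal V_{\le N}$. A *joint action* contains one action per agent. Write $\mathcal A_{i,t}=\{a_{1,t},\dots,a_{i,t}\}$ and $\mathcal A_t=\mathcal A_{N,t}$.

**Objective Function.** We consider two classes.

**Definition 1 (Submodular and Coverage Objectives).** The class $\mathcal F_{\rm sub}$ consists of the non-decreasing submodular functions $f:2^{\mathcal V}\to\mathbb R$ with $f(\emptyset)=0$ and $f(a)\le1$ for all $a$. The class $\mathcal F_{\rm cov}\subseteq\mathcal F_{\rm sub}$ consists of those that are nonnegative combinations of functions $S\mapsto\mathbf 1(S\cap W\ne\emptyset)$, with $W\subseteq\mathcal V$.

**Problem 1 (Online Submodular Coordination [1]).** At step $t$, the environment fixes $f_t$ and an optimal joint action $\mathcal O_t=\{o_{1,t},\dots,o_{N,t}\}$. It may use the entire past, but not the agents' random draws at step $t$. The agents then act, and $f_t$ is revealed. They seek to keep small

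$$\mathrm{Regret}^{(\alpha)}_T=\alpha\sum_{t=1}^T f_t(\mathcal O_t)-\sum_{t=1}^T f_t(\mathcal A_t).$$

As in [1], let $\Delta=\sum_{t<T}\sum_i\mathbf 1(o_{i,t}\ne o_{i,t+1})$.

**Definition 2 (Sequential Algorithm).** An algorithm is *sequential* if each $a_{i,t}$ is a function of a shared random seed and of the restrictions of $f_1,\dots,f_{t-1}$ to subsets of $\mathcal V_{\le i}$.

OSG is sequential. The definition allows arbitrary computation and arbitrary messages from lower to higher indices. It excludes information from successors, including observations of their actions.

**Definition 3 (Sequential Threshold).** The threshold $\alpha^\star_{\rm sub}(N,K)$ is the supremum of the $\alpha$ for which a sequential algorithm, given $T$, has expected regret at most $o(T)$ uniformly over constant sequences $f_t=f\in\mathcal F_{\rm sub}$. Define $\alpha^\star_{\rm cov}(N,K)$ likewise.

Using constant sequences strengthens the impossibility results. Our algorithm handles all sequences allowed by Problem 1.

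## III. Anticipative Online Sequential Greedy (A-OSG) Algorithm

### A. The Expert Subroutine

As in OSG, each agent runs the forecaster FSF$^\star$, which deterministically computes a distribution $p_t$ on $K$ actions from past reward vectors. We use only the following guarantee [13, Corollary 1]. There is an absolute constant $C$ such that, for all $r_1,\dots,r_T\in[0,1]^K$ and all action sequences $o_1,\dots,o_T$ with $\Delta'$ changes,

$$\sum_{t=1}^T\big[r_t(o_t)-\langle p_t,r_t\rangle\big]\le C\sqrt{T(\Delta'+1)\log(KT)}. \tag{2}$$

### B. The A-OSG Algorithm

For $n\ge1$, let $\sigma_n=n/(2n-1)$ and $\theta_n=1/\min\{n,K\}$. Define

$$\gamma_1=1,\qquad \gamma_n=\theta_n+(1-\theta_n)^2\gamma_{n-1}\quad(n\ge2). \tag{3}$$

By induction,

$$\gamma_n=\begin{cases}\dfrac{n+1}{2n}, & n\le K,\\[2mm] \dfrac{K}{2K-1}+\dfrac{K-1}{2K(2K-1)}\left(1-\dfrac1K\right)^{2(n-K)}, & n\ge K.\end{cases} \tag{4}$$

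In particular, $\gamma_n$ is decreasing. For $n\ge2$, put $\mu_n=(1-\theta_n)\gamma_{n-1}$. By (4), $\mu_n=1/2$ if $n\le K$, and $\mu_n<1/2$ otherwise.

**Algorithm 1 (A-OSG).** Let $n=N-i+1$. At step $t$, agent $i$ does the following.

1. Get $p$ from its forecaster, and set $q=\lambda p+(1-\lambda)\,\mathrm{Unif}(\mathcal V_i)$.
2. Draw $a_{i,t}\sim q$ independently of the other agents, and execute it.
3. Receive $\mathcal A_{i-1,t}$, forward $\mathcal A_{i,t}$, and set $g=f_t(\,\cdot\mid\mathcal A_{i-1,t})$.
4. Give the reward vector $(r(a))_{a\in\mathcal V_i}$ to its forecaster.

The whole team uses one of three rules for $\lambda$ and $r$.

- **Coverage rule.** For $n\ge2$, take $\lambda=\mu_n/(1-\mu_n)$ and $r(a)=g(a\mid a_{i,t})$.
- **Team rule.** For $n\ge2$, take $\lambda=1$. With probability $1-1/n$ let $J=0$, and otherwise draw $J$ uniformly from $\{1,\dots,2n-3\}$. Let $B_J$ be the set formed by $J$ fresh independent draws from $p$. Take $r(a)=g(a\mid B_J)$.
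- **Action rule.** For $n\ge1$, take $\lambda=1-1/K$ and $r(a)=g(a)\,\mathbf 1(a\ne a_{i,t})$.

Under the first two rules, the last agent behaves as in OSG, with $\lambda=1$ and $r(a)=g(a)$.

**Intuition.** An agent cannot see what its successors will cover, so it uses samples of its own action as stand-ins for them. This spreads its distribution over actions that overlap little, and no successor can cheaply make all of those redundant. When $N\le K$, the coverage rule just replaces OSG's reward $f_t(a\mid\mathcal A_{i-1,t})$ by $f_t(a\mid\mathcal A_{i,t})$ for $i<N$.

## IV. Performance Guarantees and Limits

### A. Computational Complexity

**Proposition 1 (Computational Complexity).** A-OSG is sequential and sends the same messages as OSG. Each agent makes at most $K+1$ function evaluations per step.

Indeed, an agent's rewards are computed from marginal gains relative to a single subset of $\mathcal V_{\le i}$.

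### B. Approximation Performance

**Theorem 1 (Approximation Performance).** A-OSG guarantees

$$\mathbb E\big[\mathrm{Regret}^{(\alpha)}_T\big]\le C\sqrt{NT\,(\mathbb E[\Delta]+N)\log(KT)} \tag{5}$$

in each of the following cases:

1. $\alpha=\gamma_N$, with the coverage rule and all $f_t\in\mathcal F_{\rm cov}$;
2. $\alpha=\sigma_N$, with the team rule and all $f_t\in\mathcal F_{\rm sub}$;
3. $\alpha=\sigma_K$, with the action rule and all $f_t\in\mathcal F_{\rm sub}$.

The ratio in case 3 is known [4]–[6]. We include a short proof to obtain it with tracking regret.

### C. Limits of Sequential Coordination

**Theorem 2 (Impossibility).** For every $N$, $K$, $T$, and every sequential algorithm, there is an $f\in\mathcal F_{\rm cov}$ with optimal value 1 such that, on the constant sequence $f_t=f$,

$$\mathbb E\sum_{t=1}^T f(\mathcal A_t)\le\gamma_N T.$$

There is also an $f\in\mathcal F_{\rm sub}$ with optimal value 1 for which this expectation is at most $\big(\sigma_N+\frac1{2K}\big)T$. Both statements hold even if each agent $i$ knows the restriction of $f$ to $\mathcal V_{\le i}$ before the first step.

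Any larger ratio therefore forces linear regret with $\Delta=0$.

**Corollary 1 (Sequential Thresholds).** For all $N\ge1$ and $K\ge2$, with $s=\min\{N,K\}$,

$$\alpha^\star_{\rm cov}(N,K)=\gamma_N,\qquad \frac{s}{2s-1}\le\alpha^\star_{\rm sub}(N,K)\le\frac{s}{2s-1}+\frac1{2\max\{N,K\}}.$$

So 1/2 is the best sequential ratio that is independent of $N$ and $K$, and every finite team can improve on it. Also, $\gamma_4=17/27$ for $K=3$, and $\gamma_4=5/8$ for $K\ge4$. Hence sequential algorithms reach $1-1/e$ on coverage objectives exactly when $N\le3$ or $K=2$.

**Remark 1 (Need for Different Evaluations).** The coverage and team rules evaluate sets containing several actions of one agent. Without such evaluations, no sequential algorithm exceeds $\frac12+\frac1{2K}$, even for two agents. To see this, take two targets of weight 1/2. A uniformly random action of agent 1 covers the first target, and every other action of either agent covers the second. Agent 1 sees only equal singleton values, so it finds the special action with probability $1/K$.

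A function has *curvature at most* $c$ if $f(a\mid S)\ge(1-c)f(a)$ whenever $a\notin S$. OSG's guarantee is then $1/(1+c)$; see [8, Table 1].

**Corollary 2 (Curvature).** Suppose all objectives have curvature at most a known $c\in[0,1]$. For coverage objectives with $N\le K$, the sequential threshold is exactly $1-c\frac{N-1}{2N}$. For general objectives, it is at least $1-c\frac{N-1}{2N-1}$ and exceeds this value by at most $\frac c{2K}$. Both displayed ratios are attained with regret (5).

**Corollary 3 (Look-Ahead).** Suppose agent $i$ sees the objectives on $\mathcal V_{\le\min\{i+L,N\}}$, and let $M=\lceil N/(L+1)\rceil$. With unlimited computation, the threshold on $\mathcal F_{\rm sub}$ lies in $[\sigma_M,\sigma_M+\frac1{2K}]$. If $K\ge M$, the threshold on $\mathcal F_{\rm cov}$ is exactly $\frac{M+1}{2M}$.

For large action sets, a constant improvement over 1/2 thus requires looking ahead across a constant fraction of the team.

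## V. Examples in Multi-Target Tracking

The examples below are exact calculations. We report no simulations.

**The Objective of [1].** The experiments in [1] use $f_t(S)=\sum_j\max_{a\in S}1/d_t(a,j)$, where $d_t(a,j)$ is the distance to target $j$ after action $a$. For nonnegative numbers $v_a$,

$$\max_{a\in S}v_a=\int_0^\infty\mathbf 1\big(S\cap\{a:v_a>\tau\}\ne\emptyset\big)\,d\tau .$$

If distances are bounded away from zero, this objective is therefore in $\mathcal F_{\rm cov}$ after rescaling. With the $K=8$ actions used in [1], the ratios are:

| $N$ | 2 | 3 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| OSG guarantee | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| A-OSG, general objectives | 2/3 | 3/5 | 4/7 | 8/15 | 8/15 |
| A-OSG, coverage (optimal for the class) | 3/4 | 2/3 | 5/8 | 9/16 | 8/15 |

**A Hard Instance with Three Robots.** Place six targets in a $3\times2$ array, and secretly mark a random row and a random column.

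- Robot 1 can observe any one row.
- Robot 2 can observe either column, except for its entry in the marked row.
- Robot 3 observes the two targets outside the marked row and column.

Choosing the marked row and column covers all six targets. But neither of the first two robots can tell which of its own options is marked. The expected marginal gains are $2$, $4/3$, and $2/3$, for a total of $4=6\gamma_3$.

## VI. Conclusion

**Summary.** One-way information alone limits large teams with large action sets to the ratio 1/2. We determined the possible improvement exactly for coverage objectives, and within $1/(2\max\{N,K\})$ for general objectives. A-OSG obtains these ratios with OSG's regret bound.

**Future Work.** The exact value of $\alpha^\star_{\rm sub}(N,K)$ for general finite $N$ and $K$ remains open. Our bounds also rely on a fixed order. Under a uniformly random order, greedy selection already beats 1/2 by a constant on a static objective [14].

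## Appendix

### A. Proof of Theorem 1

Set $\alpha_n=\gamma_n$, $\sigma_n$, or $\sigma_K$ under the coverage, team, or action rule, respectively. Set $\alpha_0=\alpha_1$.

**Lemma 1 (One Agent).** Fix agent $i$, let $n=N-i+1$, and fix $p$ and $g$, with $g$ in the class required by the rule. Let $\hat a\sim q$ be the executed action. There is a $w_n\in[0,1]$, depending only on the rule, $n$, and $K$, such that for all $o\in\mathcal V_i$ and $Z\subseteq\mathcal V\setminus\mathcal V_{\le i}$,

$$\alpha_n\,g(Z+o)\le\mathbb E\big[g(\hat a)+\alpha_{n-1}\,g(Z\mid\hat a)\big]+w_n\,\mathbb E\big[r(o)-\langle p,r\rangle\big]. \tag{6}$$

*Proof.* Write $\alpha=\alpha_n$ and $\beta=\alpha_{n-1}$. The first expectation in (6) equals

$$(1-\beta)\,\mathbb E g(\hat a)+\beta\,\mathbb E g(Z+\hat a). \tag{7}$$

If $n=1$ under the coverage or team rule, then $Z=\emptyset$, and (6) is an equality with $w_1=1$. For these two rules we now assume $n\ge2$.

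*Coverage rule.* Take $w_n=\beta$, and write $\theta=\theta_n$ and $\mu=\mu_n$. Since (6) is linear in $g$, we may assume $g(S)=\mathbf 1(S\cap W\ne\emptyset)$. Put $P=p(W\cap\mathcal V_i)$ and $Q=q(W\cap\mathcal V_i)$. Then (6) reads

$$\alpha\max\{g(o),g(Z)\}\le Q+\beta(1-Q)\big(g(Z)+g(o)-P\big). \tag{8}$$

If $W\cap\mathcal V_i=\emptyset$, this follows from $\alpha\le\beta$. Otherwise,

$$Q\ge\lambda P+(1-\lambda)\theta, \tag{9}$$

because either $\lambda=1$ or $\theta=1/K$.

Suppose first that $g(o)=g(Z)=0$. We need $\beta(1-Q)P\le Q$. If $P\le\theta$, then (9) gives $Q\ge P$, which suffices. If $P>\theta$, then (9) gives $Q\ge\theta$, so

$$\beta(1-Q)P\le\mu P\le\lambda P\le Q.$$

Suppose next that $g(o)+g(Z)\ge1$. The right side of (8) is at least $1-(1-Q)(1-\beta+\beta P)$. Let $d=P-\theta$. Then

$$\begin{aligned}(1-Q)(1-\beta+\beta P)&\le(1-\theta-\lambda d)(1-\mu+\beta d)\\&=(1-\theta)(1-\mu)-\lambda\beta d^2\\&\le1-\alpha .\end{aligned}$$

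The first line uses (9), the second uses $\beta(1-\theta)=\mu=\lambda(1-\mu)$, and the third uses (3). This proves (8).

*Team rule.* Take $w_n=\alpha$. Let $m=2n-2$ and $\kappa=\beta-\alpha=\frac1{(2n-1)(2n-3)}$. Direct calculation gives

$$\alpha\Pr(J=0)=1-\beta+\kappa,\qquad \alpha\Pr(J=j)=\kappa\ \ (1\le j<m),\qquad \kappa\binom{m+1}2=\beta. \tag{10}$$

Put $x=g(o\mid Z)$, $\eta=\mathbb E g(\hat a\mid Z)$, and $h_j=\mathbb E g(B_j)$. Submodularity gives $\mathbb E g(B_j\mid Z)\le j\eta$, and hence $h_m\le g(Z)+m\eta$. Submodularity and monotonicity also give

$$g(o\mid B_j)\ge g(o\mid Z\cup B_j)\ge x-g(B_j\mid Z).$$

Therefore, by (10),

$$\alpha\,\mathbb E r(o)\ge\alpha x-\kappa\binom m2\eta. \tag{11}$$

Given $J=j$, the mean of $\langle p,r\rangle$ is $h_{j+1}-h_j$. Summing over $j$ with the weights (10),

$$\alpha\,\mathbb E\langle p,r\rangle=(1-\beta)h_1+\kappa h_m\le(1-\beta)h_1+\kappa g(Z)+\kappa m\eta. \tag{12}$$

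By (10)–(12), the last term of (6) is at least $\alpha x-(1-\beta)h_1-\kappa g(Z)-\beta\eta$. Expression (7) equals $(1-\beta)h_1+\beta g(Z)+\beta\eta$. The sum of the two is $\alpha x+\alpha g(Z)=\alpha g(Z+o)$.

*Action rule.* Here $\alpha=\beta=\sigma_K$. Take $w_n=\alpha$. Monotonicity and submodularity give

$$g(Z+o)-\mathbb E g(Z+\hat a)\le(1-q_o)\,g(o)=\mathbb E r(o).$$

Since $q_a=(1-1/K)p_a+1/K^2$, we have

$$(K-1)q_a-Kp_a(1-q_a)=\frac{(Kq_a-1)^2}{K-1}\ge0 .$$

Multiplying by $g(a)/(2K-1)$ and summing over $a$ gives $\alpha\,\mathbb E\langle p,r\rangle\le(1-\alpha)\,\mathbb E g(\hat a)$. These two bounds and (7) yield (6). ∎

We now complete the proof. Fix $t$, and condition on the past, $f_t$, and $\mathcal O_t$. Define

$$R_i=f_t(\{o_{i,t},\dots,o_{N,t}\}\mid\mathcal A_{i-1,t}),$$

so that $R_1=f_t(\mathcal O_t)$ and $R_{N+1}=0$. Agent $i$'s current draws are independent of $\mathcal A_{i-1,t}$. Thus Lemma 1, with $o=o_{i,t}$ and $Z=\{o_{i+1,t},\dots,o_{N,t}\}$, gives

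$$\alpha_n\mathbb E R_i-\alpha_{n-1}\mathbb E R_{i+1}\le\mathbb E f_t(a_{i,t}\mid\mathcal A_{i-1,t})+w_n\mathbb E\big[r_{i,t}(o_{i,t})-\langle p_{i,t},r_{i,t}\rangle\big].$$

Summed over $i$, the left side telescopes to $\alpha_Nf_t(\mathcal O_t)$, and the marginal gains telescope to $f_t(\mathcal A_t)$. Summing also over $t$,

$$\mathbb E\big[\mathrm{Regret}_T^{(\alpha_N)}\big]\le\sum_{i=1}^N w_{N-i+1}\,\mathbb E\sum_{t=1}^T\big[r_{i,t}(o_{i,t})-\langle p_{i,t},r_{i,t}\rangle\big].$$

All rewards lie in $[0,1]$, so (2) bounds each inner sum on every sample path. The Cauchy–Schwarz and Jensen inequalities then give (5). ∎

### B. Proof of Theorem 2

We build the objective one agent at a time. An extra element $z$ represents the combined contribution of the agent's successors.

An *$(x,\rho)$-gadget* for agent $i$ is a finitely supported random pair $(g,o)$. Here $o\in\mathcal V_i$, and $g:2^{\mathcal V_i+z}\to[0,1]$ is normalized, non-decreasing, and submodular. We require:

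- $g(\{o,z\})=1$;
- the restriction of $g$ to subsets of $\mathcal V_i$ is not random;
- $g(a)=x$ and $\mathbb E g(z\mid a)=\rho$ for each fixed $a\in\mathcal V_i$.

**Lemma 2 (Composition).** Suppose each agent $i<N$ has an $(x_i,\rho_i)$-gadget. Let $u_1=1$, and let $u_n=x_i+\rho_iu_{n-1}$ for $n=N-i+1\ge2$. For every sequential algorithm there is an $f\in\mathcal F_{\rm sub}$, with optimal value 1, on which its expected total utility is at most $u_NT$. This holds even if each agent knows its restriction of $f$ in advance. If the gadgets are coverage functions, so is $f$.

*Proof.* Draw the gadgets $(g_i,o_i)$ independently, and fix any $o_N\in\mathcal V_N$. Writing $S_i=S\cap\mathcal V_i$, define

$$F_N(S)=\mathbf 1(S_N\ne\emptyset),\qquad F_i(S)=\big(1-F_{i+1}(S)\big)\,g_i(S_i)+F_{i+1}(S)\,g_i(S_i+z). \tag{13}$$

Let $f=F_1$.

*Validity.* By downward induction, $F_i$ is normalized, takes values in $[0,1]$, and depends only on $S_i,\dots,S_N$. For $a\in\mathcal V_i$,

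$$F_i(a\mid S)=\big(1-F_{i+1}(S)\big)\,g_i(a\mid S_i)+F_{i+1}(S)\,g_i(a\mid S_i+z)\ge0 .$$

As $S$ grows, neither marginal on the right increases, and weight moves toward the smaller one. For an action $a$ of a later agent,

$$F_i(a\mid S)=g_i(z\mid S_i)\,F_{i+1}(a\mid S),$$

which is a product of nonnegative non-increasing functions of $S$. So $F_i$ is non-decreasing and submodular. The same induction gives $F_i(\{o_i,\dots,o_N\})=1$, so the optimal value of $f$ is 1.

*Coverage.* Formula (13) is linear in $g_i$ and affine in $F_{i+1}$. A coverage function with maximum 1 is a convex combination of indicators. It thus suffices to take $g_i=\mathbf 1(\cdot\cap W\ne\emptyset)$ and $F_{i+1}=\mathbf 1(\cdot\cap W'\ne\emptyset)$. If $z\notin W$, then $F_i$ is the indicator of meeting $W$. If $z\in W$, it is the indicator of meeting $(W\setminus\{z\})\cup W'$.

*Utility.* For $i<N$ and $S\subseteq\mathcal V_{\le i}$, we have $F_i(S)=g_i(S_i)$, which is not random. The function $F_N$ is not random either. So agent $i$'s view of $f$ is determined by gadgets $1,\dots,i-1$.

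Condition on these gadgets and on the seed. Then $a_{1,t},\dots,a_{i,t}$ are fixed, and $g_i(z\mid a_{i,t})$ has mean $\rho_i$. With $x_N=1$, expanding (13) and conditioning successively gives

$$\mathbb E f(\mathcal A_t)=\mathbb E\sum_{i=1}^N x_i\prod_{j<i}g_j(z\mid a_{j,t})=\sum_{i=1}^N x_i\prod_{j<i}\rho_j=u_N .$$

Sum over $t$, and choose a realization of the gadgets on which the expected total is at most its average. ∎

**Coverage gadget.** Let $n=N-i+1\ge2$. Take $\min\{n,K\}$ targets, each of weight $\theta_n$. Each action covers one target, according to a fixed surjection. Mark a uniformly random target, let $o$ be an action covering it, and let $z$ cover all the others. Then $x=\theta_n$ and

$$\rho=(1-\theta_n)-\theta_n(1-\theta_n)=(1-\theta_n)^2 .$$

By (3), $u_N=\gamma_N$. This proves the first claim.

**General gadget.** Let $m=2n-1$, $D=\binom{m+1}2$, and $e_j=(m-j)_+$, so that $\sum_{j\ge0}e_j=D$. Choose $o$ uniformly from $\mathcal V_i$. For $S\subseteq\mathcal V_i$, define

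$$g(S)=\frac1D\sum_{j=0}^{|S|-1}e_j,\qquad g(S+z)=1-\frac{e_{|S|}}D\,\mathbf 1(o\notin S).$$

The marginal gains of elements not yet present, multiplied by $D$, are:

| Added element | Given $S$ | Given $S+z$ |
|---|---|---|
| $o$ | $e_{\lvert S\rvert}$ | $e_{\lvert S\rvert}$ |
| $a\in\mathcal V_i\setminus\{o\}$ | $e_{\lvert S\rvert}$ | $\mathbf 1(\lvert S\rvert<m,\ o\notin S)$ |
| $z$ | $\sum_{j>\lvert S\setminus\{o\}\rvert}e_j$ | – |

Each entry is nonnegative and non-increasing in $S$. No entry in the last column exceeds the entry to its left. Hence $g$ is non-decreasing and submodular. Also $g(\{o,z\})=1$, and $g(S)$ depends only on $|S|$.

We have $x=m/D=1/n$. For $a\ne o$,

$$g(z\mid a)=\rho^0:=1-\frac{2m-1}D=\frac{(n-1)(2n-3)}{n(2n-1)},$$

while $g(z\mid o)=\rho^0+(m-1)/D$. So this is a gadget with

$$\rho=\rho^0+\frac{m-1}{KD}\le\rho^0+\frac{1-\rho^0}{2K}.$$

Moreover,

$$x+\rho^0\sigma_{n-1}=\frac1n+\frac{(n-1)^2}{n(2n-1)}=\sigma_n .$$

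Every gadget has $x+\rho\le1$, so $u_{n-1}\le1$. It follows that

$$u_n-\sigma_n\le\rho^0(u_{n-1}-\sigma_{n-1})+\frac{1-\rho^0}{2K}.$$

Since $u_1=\sigma_1$, induction gives $u_N\le\sigma_N+\frac1{2K}$. This proves the second claim. ∎

### C. Proofs of the Corollaries

**Corollary 1.** Theorems 1 and 2 give the coverage threshold and $\alpha^\star_{\rm sub}\ge\max\{\sigma_N,\sigma_K\}=\sigma_s$. They also give the upper bound when $N\le K$. When $N\ge K$, (4) yields

$$\alpha^\star_{\rm sub}\le\gamma_N\le\sigma_K+\frac{e^{-2(N/K-1)}}{4K}\le\sigma_K+\frac1{4N}. \qquad ∎$$

**Corollary 2.** Following [15], we split off a linear part. Let $\ell_t(S)=(1-c)\sum_{a\in S}f_t(a)$ and $\tilde f_t=f_t-\ell_t$. Then $\tilde f_t\in\mathcal F_{\rm sub}$. If $f_t$ is a coverage function, so is $\tilde f_t$, because the coefficient of $W=\{a\}$ in $f_t$ is $f_t(a\mid\mathcal V\setminus\{a\})\ge\ell_t(a)$.

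Apply the team rule, or the coverage rule with $N\le K$, to $\tilde f_t$. Give the forecaster the rewards $w_nr(a)+\ell_t(a)$, which lie in $[0,1]$. In both cases $q=p$, so

$$\ell_t(o)=\mathbb E\ell_t(\hat a)+\big[\ell_t(o)-\langle p,\ell_t\rangle\big].$$

Add this identity to (6) and telescope as before. We obtain the bound (5) against the per-step benchmark

$$\alpha_N\tilde f_t(\mathcal O_t)+\ell_t(\mathcal O_t)\ge\big(1-c(1-\alpha_N)\big)f_t(\mathcal O_t),$$

where we used $\ell_t\ge(1-c)f_t$.

For the converse, replace the random $f$ of Lemma 2 by

$$f^c(S)=cf(S)+(1-c)\sum_{a\in S}f(a).$$

This function has curvature at most $c$, belongs to the same class, and gives no agent additional information. Both gadgets satisfy $g(z)=1-x$. Hence every joint action $\mathcal A$ has

$$\sum_{a\in\mathcal A}f(a)=\sum_i x_i\prod_{j<i}(1-x_j)=1 .$$

Thus $f^c(\mathcal A)=1-c+cf(\mathcal A)$, and the bounds on $u_N$ give the claim. ∎

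**Corollary 3.** For impossibility, place the $M$-agent instance on agents $1,\ L+2,\ 2L+3,\dots$, and make all other actions worthless. No active agent sees the next active agent, so Theorem 2 applies.

For attainability, divide the agents into $M$ consecutive blocks of size at most $L+1$. Treat each block as one agent whose actions are the block's joint actions, duplicating actions to equalize their numbers. Give a set of block actions the value of its union, divided by $L+1$. This preserves both objective classes. Every member of a block sees that block and all earlier ones, so it can simulate the block's A-OSG agent from the shared seed. Theorem 1 now applies with $M$ agents. ∎
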